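# Sharp Exploration Thresholds in Mean Field Bandit Games with Overlapping Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A large population of bandit learners competing for resources has a unique mean field equilibrium (MFE). Known convergence guarantees bound the smoothing parameter $\beta$ and do not depend on which agents can access which arms. In this paper, we ask how much uniform exploration $\eta$ makes the MFE stable for *every* $\beta$ and *all* decreasing rewards. The answer is governed by how the arm sets overlap. For acyclic families of equal-sized arm sets, we derive the exact threshold from the longest chain of overlaps. Below it, there are games with affine rewards in which learning almost surely fails to converge. With two arms per agent and arbitrary overlap on $M$ arms, the threshold is $1-\Theta(1/M)$. We determine it exactly for $M\le38$, and it equals $1/5$ for $M=4$. For affine rewards with comparable slopes, a condition of the same order yields global convergence. When arm sets may have different sizes, the threshold becomes $1-\exp(-\Theta(M))$.

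## 1 Introduction

Mean field models make multi-armed bandit (MAB) games tractable when agents are numerous [Gummadi et al., 2013]. In the model of Wang and Jia [2021], each agent averages its observed rewards and mixes a logit policy with uniform exploration. They prove convergence to a unique MFE when $4\theta(1-\eta)\beta<1$, where $\theta$ is the Lipschitz constant of the reward. For linear rewards, they relax this to $\theta(1-\eta)\beta<2$. They also observe that the analysis carries over to *overlapping arms*, where each agent accesses its own subset of arms.

The updating rule goes back to Cominetti et al. [2010]. That paper, and Bravo [2016] for a variant, give contraction conditions and further local results for parallel links open to all players, again under bounds on $\beta$. Wang [2026] obtains a sharp bound on $\beta$ for logit dynamics with full information. For resource competition, however, full information makes such bounds unnecessary, since the game has a concave potential [Hofbauer and Sandholm, 2007]. Network topology is known to matter for logit dynamics when the potential is lost [Cianfanelli and Como, 2023].

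Bandit feedback differs in that rarely played arms are updated slowly, unless the updates are reweighted [Leslie and Collins, 2005]. Unequal updating rates sustain cycles in the Prisoner's Dilemma [Banchio and Mantegazza, 2022], and Q-learners also cycle in Braess networks [Carissimo et al., 2025]. Uniform exploration evens out these rates. This raises a question that, to our knowledge, has not been studied: *for a given pattern of overlapping arms, how much exploration stabilizes resource competition at every $\beta$?*

In this paper, we regard each estimate as a filter that delays the phase of a reward fluctuation. The delays accumulate along overlapping arm sets, and instability becomes possible when they exceed $\pi$. Our contributions are as follows.

- We derive the *exact threshold* for local stability on every acyclic family of equal-sized arm sets. Below it, learning can fail almost surely although the MFE is unique (Theorems 1 and 2).
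- We bound the threshold under *arbitrary overlap*. With two arms per agent, the bound is exact for up to 38 arms, and we classify the patterns that are stable for every $\eta$ (Theorem 3 and Corollary 1).
- We prove *global convergence* for affine rewards under an exploration condition that is independent of $\beta$ and has the optimal order in $M$ (Theorem 4).
- We show that mixing arm sets of sizes two and three pushes the threshold *exponentially close to one* (Theorem 5).

## 2 Model and Setup

### 2.1 State and Playing Policy

There are $N$ agents and $M$ arms. Each agent pulls arms from its *menu*, a set of at least two arms. Let $\mathcal A$ be the family of menus. As $N\to\infty$, the fraction of agents with menu $A$ tends to $w_A>0$.

An agent $i$ with menu $A$ has a state $s^i\in[0,1]^A$ and plays $j\in A$ with probability
$$\sigma^i_j=(1-\eta)p^i_j+\frac{\eta}{|A|},\qquad p^i_j=\frac{\exp(\beta s^i_j)}{\sum_{l\in A}\exp(\beta s^i_l)},\tag{1}$$
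where $\beta>0$ and $0<\eta<1$. Both vectors are extended by zero outside $A$. If $|A|=k$, the playing probabilities lie strictly between
$$a_k=\eta/k\quad\text{and}\quad b_k=1-\eta+\eta/k.$$

### 2.2 Mean Field Reward

Let $f_j$ be the fraction of agents playing arm $j$ in slot $n$. Each of them receives $r_j(f_j)$, where $r_j:[0,1]\to[0,1]$ is $C^1$ with $r_j'<0$. It then replaces $s^i_j$ by $(1-\gamma_n)s^i_j+\gamma_nr_j(f_j)$ and keeps its other coordinates. The stepsize is $\gamma_n=(n+1)^{-\alpha}$ with $\alpha\in(1/2,1]$.

Write $\mathbf s_n$ for the state profile, $F_j=\frac1N\sum_i\sigma^i_j$ for the expected load, and $\rho^i_j(\mathbf s)$ for the expected reward of agent $i$ given that it plays $j$. The mean motion is the ordinary differential equation (ODE)
$$\dot s^i_j=\sigma^i_j\,\bigl(\rho^i_j(\mathbf s)-s^i_j\bigr).\tag{2}$$
As in the uniqueness analysis of Wang and Jia, an MFE is a rest point of Eq. (2).

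### 2.3 Objective

A *game* is a tuple $(\mathcal A,w,r,\beta,\eta)$, held fixed as $N$ grows. Given $\mathcal A$, we seek the values of $\eta$ at which the MFE is stable for all $w$, $r$ and $\beta$.

## 3 Uniqueness and Stability of MFE

### 3.1 Uniqueness of MFE

For $x\in\mathbb R^M$, let $\sigma_A(x)$ be the policy (1) with menu $A$ and state $x|_A$. Put $\bar F(x)=\sum_Aw_A\sigma_A(x)$. The following monotonicity argument is standard.

**Lemma 1.** *The equations $x_j=r_j(\bar F_j(x))$ have a unique solution $\bar x$.*

*Proof.* Brouwer's theorem gives existence. Since $\bar F$ is the gradient of a convex function, any two solutions satisfy $\sum_j(x_j-x'_j)(\bar F_j(x)-\bar F_j(x'))\ge0$. As $r_j$ decreases, each term is negative unless $x_j=x'_j$. ∎

Let $p_{Aj}$ and $\sigma_{Aj}$ be the probabilities in Eq. (1) at $\bar x$, and define
$$m_j=\frac1{(1-\eta)\beta\,|r_j'(\bar F_j(\bar x))|},\qquad S_A=\operatorname{diag}(p_A)-p_Ap_A^\top,\qquad g_\sigma(\lambda)=\frac{\sigma}{\lambda+\sigma}.$$
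Set $g_{Aj}=g_{\sigma_{Aj}}$ for $j\in A$ and $g_{Aj}=0$ otherwise. The *characteristic matrix* is
$$Q(\lambda)=\operatorname{diag}(m)+\sum_Aw_AS_A\operatorname{diag}(g_{Aj}(\lambda)).\tag{3}$$

**Definition 1.** A game is *stable* if $\det Q$ has no zero with $\operatorname{Re}\lambda\ge0$. It is *unstable* if $\det Q$ has a zero with $\operatorname{Re}\lambda>0$. We say that $\eta$ *stabilizes* $\mathcal A$ if the game is stable for all $w$, $r$ and $\beta$.

**Lemma 2.** *For every game and all sufficiently large $N$, the MFE is unique. Moreover:*

1. *If the game is stable, the MFE is locally exponentially stable for Eq. (2).*
2. *If the game is unstable and its rewards are affine, then from every initial profile, $\mathbf s_n$ almost surely does not converge.*

The proof is in Appendix A. If all $g_{Aj}$ with $j\in A$ coincided, $Q$ would have a positive definite Hermitian part on $\operatorname{Re}\lambda\ge0$. Any instability is therefore caused by unequal updating rates.

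We will often use the rows of the transpose:
$$(Q^\top v)_j=m_jv_j+\sum_{A\ni j}\sum_{l\in A}w_Ap_{Aj}p_{Al}\,g_{Aj}\,(v_j-v_l).\tag{4}$$
The directed matrix-tree theorem [Chaiken, 1982] gives the following *forest formula*. Let each arm $j$ either be a root, with factor $m_j$, or point to an arm $l\neq j$ through a menu $A\supseteq\{j,l\}$, with factor $w_Ap_{Aj}p_{Al}g_{Aj}$. Then $\det Q$ is the sum of the products of these factors over all choices without a cycle of pointers.

### 3.2 Exploration Threshold

In this subsection all menus have size $k$. Write $a=a_k$, $b=b_k$, $R=b/a$ and $\epsilon=(R-1)/(R+1)$. For $k=2$ we have $\epsilon=1-\eta$. Define
$$\Phi_L(R)=\sup_{x>0}\,\bigl[L\arctan(Rx)-(L-1)\arctan x\bigr].\tag{5}$$
This function is continuous and nondecreasing in $R$. It starts at $\Phi_L(1)=\pi/2$, tends to $L\pi/2$, and is strictly increasing once it exceeds $\pi/2$. For $L\ge3$, define the threshold by
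$$\Phi_L(R_L)=\pi,\qquad \eta_{k,L}=\frac{k}{k-1+R_L}.\tag{6}$$
Set $\eta_{k,1}=\eta_{k,2}=0$. Then $\eta\ge\eta_{k,L}$ exactly when $\Phi_L(R)\le\pi$.

The difference $\arctan(Rx)-\arctan x$ has maximum $\arcsin\epsilon$, attained at $x=R^{-1/2}$. Hence
$$\tfrac\pi4+(L-\tfrac12)\arcsin\epsilon\le\Phi_L(R)\le\tfrac\pi2+(L-1)\arcsin\epsilon.\tag{7}$$
Using $\epsilon\le\arcsin\epsilon\le\pi\epsilon/2$ and $R-1=2\epsilon/(1-\epsilon)$, we obtain
$$\frac2{L-1}\le R_L-1\le\frac{3\pi}{2(L-3)}\qquad(L\ge4).\tag{8}$$
In particular, $1-\eta_{k,L}=\Theta(1/(kL))$ for $L\ge3$.

#### Unstable chains

We first describe a way to build games, valid for menus of any sizes. Give each arm a real *level* $h_j$. Call a menu $A$ an *edge* with ends $j,l$ if both have higher levels than all other arms of $A$. If $h_j>h_l$, assign the ends the rates $\sigma_{Aj}=b_{|A|}$ and $\sigma_{Al}=a_{|A|}$. If $h_j=h_l$, assign both the average of these two numbers.

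For a set $\mathcal E\subseteq\mathcal A$ of edges and numbers $m_j,c_A\ge0$, put
$$Q_0=\operatorname{diag}(m)+\sum_{A\in\mathcal E}c_A(\mathbf 1_j-\mathbf 1_l)(g_{Aj}\mathbf 1_j-g_{Al}\mathbf 1_l)^\top,$$
where $\mathbf 1_j$ is the $j$-th unit vector. The forest formula applies to $Q_0$ with pointer factors $c_Ag_{Aj}$.

**Lemma 3.** *Suppose that, along a sequence of choices of $(m,c)$, constant multiples of $\det Q_0$ converge locally uniformly on $\operatorname{Re}\lambda>0$ to a function $\Delta\not\equiv0$ that has a zero. Then there is an unstable game with menus $\mathcal A$, exploration $\eta$ and affine rewards. If all $m_j=1$, its slopes can be taken equal.*

*Proof.* By Hurwitz's theorem, some $\det Q_0$ has an isolated zero in $\operatorname{Re}\lambda>0$. Such a zero persists under small perturbations, so we may assume all $m_j,c_A>0$.

Take $\bar x_j=\frac12+Th_j/\beta$, so that the playing probabilities depend on $T$ but not on $\beta$. Set $w_A=c_A/(p_{Aj}p_{Al})$ on $\mathcal E$ and $w_A=1/T$ elsewhere. We have
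$$S_A=\sum_{\{x,y\}\subseteq A}p_{Ax}p_{Ay}(\mathbf 1_x-\mathbf 1_y)(\mathbf 1_x-\mathbf 1_y)^\top,$$
and for an edge the pair of ends dominates as $T\to\infty$. Thus $Q\to Q_0$, and $\det Q$ has a zero in $\operatorname{Re}\lambda>0$ for some finite $T$.

Divide $m$ and $w$ by $\sum_Aw_A$, which preserves the zeros. The rewards
$$r_j(f)=\bar x_j-\frac{f-\bar F_j(\bar x)}{(1-\eta)\beta m_j}$$
realize this characteristic matrix and take values in $[0,1]$ when $\beta$ is large. ∎

A *chain of length $L$* consists of menus $A_1,\dots,A_L$ and distinct arms $j_0,\dots,j_L$ with $A_l\cap\{j_0,\dots,j_L\}=\{j_{l-1},j_l\}$. Phase accumulates along a chain much as in the secant condition for cyclic feedback [Arcak and Sontag, 2006].

**Theorem 1.** *If $\mathcal A$ contains a chain of length $L$ and $\eta<\eta_{k,L}$, then some game on $\mathcal A$ with exploration $\eta$ and affine rewards is unstable.*

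*Proof.* Give $j_l$ level $l$, and give every other arm level $-1$ and $m_j=1$. On the chain, set
$$m_{j_0}=1,\quad m_{j_1}=\dots=m_{j_{L-1}}=0,\quad m_{j_L}=c_{A_1}=\dots=c_{A_{L-1}}=t,\quad c_{A_L}=c.$$
Exactly two forests have order $t^L$. One omits $A_L$ and has roots $j_0$ and $j_L$. In the other, the whole chain points toward $j_L$. As $t\to\infty$, therefore,
$$t^{-L}\det Q_0\to\Delta=g_b^{L-1}+c\,g_a^L.$$
The argument of $g_b^{L-1}/g_a^L$ is $L\arg(\lambda+a)-(L-1)\arg(\lambda+b)$. It vanishes on the positive real axis. Since $\Phi_L(R)>\pi$, it exceeds $\pi$ near some point of the imaginary axis. So the ratio is a negative real number at some $\lambda$ with $\operatorname{Re}\lambda>0$. Choose $-c$ to be that number and apply Lemma 3. ∎

#### Acyclic overlap

For real $\lambda\ge0$, the forest formula gives $\det Q>0$. By conjugation, a proof of stability only needs to treat $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda>0$.

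For such $\lambda$, the *lags* $-\arg g_{Aj}=\arg(\lambda+\sigma_{Aj})$ lie in $(0,\pi/2)$. Let $\phi$ be the largest lag and $\phi-\delta$ the smallest. Since $a<\sigma_{Aj}<b$, we have $\tan\phi<R\tan(\phi-\delta)$. By Eq. (5),
$$\eta\ge\eta_{k,L}\quad\Longrightarrow\quad\phi+(L-1)\delta<\pi.\tag{9}$$
Call $\mathcal A$ *acyclic* if the bipartite graph joining each menu to its arms is a forest.

**Theorem 2.** *Let $\mathcal A$ be acyclic, with menus of size $k$ and longest chain of length $L$. Then $\eta$ stabilizes $\mathcal A$ if and only if $\eta\ge\eta_{k,L}$.*

*Proof.* Necessity is Theorem 1. For sufficiency, use the forest to choose nonzero complex numbers $\zeta_j,\zeta_A$ with $\zeta_A=g_{Aj}\zeta_j$ whenever $j\in A$. Then
$$Q\operatorname{diag}(\zeta_j)=\operatorname{diag}(m_j\zeta_j)+\sum_Aw_A\zeta_AS_A.$$
Every path in the forest extends to a chain, so it has at most $2L$ steps. Along the path, $\arg\zeta$ alternately rises and falls by amounts in $[\phi-\delta,\phi]$. Since $\delta\le\phi$, its net change is at most $\phi+(L-1)\delta<\pi$ in absolute value.

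After rotating each component, we may thus assume that every $\zeta$ has positive real part. As $S_A\succeq0$, the displayed matrix has a positive definite Hermitian part and is invertible. ∎

#### Arbitrary overlap

With cycles, the numbers $\zeta$ need not exist. We instead study the convex hull of the entries of a null vector, a device used by Dmitriev and Dynkin [1946] for stochastic matrices. Put
$$L(M)=\max\bigl\{M-1,\ 1+\lceil 18(M-4)/17\rceil\bigr\}.$$
Then $L(M)=M-1$ for $M\le38$, and $L(M)\le\frac{18}{17}(M-1)$ for every $M$.

**Theorem 3.** *If $\eta\ge\eta_{k,L(M)}$, then $\eta$ stabilizes every family of menus of size $k$ on $M$ arms. If $\eta<\eta_{k,M-k+1}$, some such family has an unstable affine game. In particular, for $k=2$ and $M\le38$, the exact threshold is $\eta_{2,M-1}$.*

*Proof.* For the second claim, take a path on $M-k+2$ arms, add the remaining $k-2$ arms to each of its edges, and apply Theorem 1.

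For the first claim, let $L=L(M)$ and suppose $Q(\lambda)^\top v=0$ with $v\ne0$. By Eq. (4),
$$v_j=\sum_lq_{jl}(v_l-v_j),\qquad q_{jl}=0\ \text{ or }\ \arg q_{jl}\in[-\phi,-\phi+\delta].\tag{10}$$
The convex hull of the $v_j$ in $\mathbb C$ is therefore not a point, although it may be a segment. Its support function is $H(t)=\max_j\operatorname{Re}(e^{-\mathrm it}v_j)$. Each vertex attains the maximum on an interval of length at most $\pi$, inside which $H+\mathrm iH'=e^{-\mathrm it}v_j$.

Call a vertex and its interval *sharp* if this length exceeds $\delta$, and *flat* otherwise. Let $B$ be the total length of the flat intervals in one period. Eq. (9) gives $(M-1)\delta<\pi$, so at least two vertices are sharp. Consequently,
$$B\le(M-2)\delta<\pi-\phi.$$

Consider a sharp vertex $v_j$ with interval $[t_0,t_1]$. The nonzero differences $v_l-v_j$ have arguments in $[t_1+\frac\pi2,t_0+\frac{3\pi}2]$. Each term of Eq. (10) thus lies in the sector with arguments
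$$[t_1+\tfrac\pi2-\phi,\ t_0+\tfrac{3\pi}2-\phi+\delta].$$
This sector has width less than $\pi$, so it contains $v_j$.

Where $H>0$, define $\chi=\arctan(H'/H)$. The sector condition gives $\chi\ge\pi/2-\phi$ on sharp intervals. Also, $\chi$ decreases at unit speed inside every interval and jumps upward between intervals. Starting from any time at which $\chi\ge\pi/2-\phi$, and for as long as $H>0$, we therefore have
$$\chi(t)\ge\pi/2-\phi-B(t),\tag{11}$$
where $B(t)$ is the time since spent in flat intervals.

Since $v\neq0$, $H$ is positive somewhere. If it were not positive everywhere, $\chi$ would run from $\pi/2$ to $-\pi/2$ across a maximal interval of positivity. This contradicts Eq. (11) and $B<\pi-\phi$. Hence $H>0$ everywhere.

Each sharp interval now has length at most $\phi$, since $\chi<\pi/2$. Their total length is $2\pi-B>3\phi$, so there are at least four of them and $B\le(M-4)\delta$. Integrating $(\log H)'=\tan\chi$ over one period and using Eq. (11) gives
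$$0\ge(2\pi-B)\cot\phi+\int_0^B\cot(\phi+y)\,dy,$$
or equivalently
$$\sin(\phi+B)\le\sin\phi\,\exp\bigl(-(2\pi-B)\cot\phi\bigr).\tag{12}$$
This forces $B>0$, so $M\ge5$ and $L\ge4$.

By convexity of the cotangent, $\cot\phi+\delta/\sin^2\phi\le\cot(\phi-\delta)\le R\cot\phi$. Thus $\delta\le\frac12(R-1)\sin2\phi$. Since $M-4\le\min\{\frac{17}{18}(L-1),L-3\}$ and $R\le R_L$, Eqs. (8) and (9) yield
$$B\le\min\bigl\{\tfrac{17}{18}(\pi-\phi),\ \tfrac{3\pi}4\sin2\phi\bigr\}.\tag{13}$$
Appendix B checks that Eqs. (12) and (13) are incompatible. ∎

**Corollary 1.** *Let $k=2$ and regard $\mathcal A$ as a graph on the arms. If every component is a star or a triangle, every $\eta\in(0,1)$ stabilizes $\mathcal A$. Otherwise, $\mathcal A$ has an unstable affine game for every $\eta<1/5$.*

*Proof.* The matrix $Q$ splits over components. Theorem 2 covers stars, including isolated arms, and Theorem 3 covers triangles. Every other connected graph contains a path with three edges. By Theorem 1, it remains to show $R_3=9$.

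For $L=3$ and $R=9$, the derivative of the bracket in Eq. (5) has the sign of $25-135x^2$. At $x^2=5/27$,
$$\cos(3\arctan 9x)=-\tfrac{11}{16},\qquad\cos(2\arctan x)=\tfrac{11}{16}.$$
The first angle lies in $(\pi,3\pi/2)$ and the second in $(0,\pi/2)$, so their difference is exactly $\pi$. ∎

## 4 Global Convergence and Model Extension

### 4.1 Global Convergence

The stability results above are local. For affine rewards with comparable slopes, a condition of the same order controls every trajectory.

**Theorem 4.** *Let all menus have size $k$ and let $r_j(f)=r_j(0)-\theta_jf$. Put $\theta=\max_j\theta_j$ and $\Lambda=\sum_j\theta/\theta_j$.*

1. *If $\epsilon\Lambda\le1/10$ and $N\ge\beta\theta$, the MFE is unique. Every solution of Eq. (2) converges to it exponentially, and $\mathbf s_n$ converges to it almost surely.*
2. *For $k=2$ and equal slopes, the first condition reads $(1-\eta)M\le1/10$. In contrast, if $M$ is odd and $(1-\eta)(M-2)\ge11$, some game with $k=2$ and equal slopes is unstable.*

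*Proof.* 1) Here $\rho^i_j=r_j(1/N)-\theta_jF_j+\theta_j\sigma^i_j/N$. The policy is the gradient of a convex function with Hessian at most $(1-\eta)\beta I$. The differences between two rest points therefore satisfy
$$\frac{\sum_i\|\Delta\sigma^i\|_2^2}{(1-\eta)\beta}\le\sum_i\langle\Delta s^i,\Delta\sigma^i\rangle\le-N\sum_j\theta_j(\Delta F_j)^2+\frac\theta N\sum_i\|\Delta\sigma^i\|_2^2.$$
This forces $\Delta\sigma=0$, and hence $\Delta\mathbf s=0$.

Let $e^i_j=\rho^i_j-s^i_j$ and $E=\max|e^i_j|$. Rescale time by $(a+b)/2$, so that $\dot s^i_j=\nu^i_je^i_j$ with $|\nu^i_j-1|\le\epsilon$. Then
$$\dot\sigma^i_j=(1-\eta)\beta\sum_lp^i_jp^i_l(\nu^i_je^i_j-\nu^i_le^i_l),\tag{14}$$
and $|\dot\sigma^i_j|\le\frac12(1-\eta)(1+\epsilon)\beta E=b\epsilon\beta E\le\epsilon\beta E$.

Define $z_j$ by $\dot z_j=-\theta_j\dot F_j-z_j$ and $z_j(0)=0$. Since $N\ge\beta\theta$, the remainder $d^i_j=e^i_j-z_j$ satisfies $|\dot d^i_j+d^i_j|\le2\epsilon E$.

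Put $\mu_j=\theta/(\Lambda\theta_j)$, so that $\sum_j\mu_j=1$ and $\mu_j\ge1/\Lambda$. Let $\Gamma(x)=x-x^2/2$ and $V(t)=\epsilon^{-1}\exp(-t/4)$. We claim that at all times
$$|d^i_j|<3.5\epsilon V,\qquad\Bigl|\sum_{j\in\mathcal S}\mu_jz_j\Bigr|<V\,\Gamma\Bigl(\sum_{j\in\mathcal S}\mu_j\Bigr)\quad\text{for all nonempty sets }\mathcal S\text{ of arms}.$$
This holds initially. Consider the first time at which an equality occurs. Singletons give $|z_j|\le V$, and $\epsilon\le1/20$ then gives $E\le1.175V$. The two signs are treated identically, so two cases remain.

If $d^i_j=3.5\epsilon V$, then $\dot d^i_j\le-1.15\epsilon V<3.5\epsilon\dot V$. This is impossible at a first contact.

Otherwise, $\sum_{\mathcal S}\mu_jz_j=V\Gamma(x)$ with $x=\sum_{\mathcal S}\mu_j$. Comparing with $\mathcal S\setminus\{j\}$ for $j\in\mathcal S$ and with $\mathcal S\cup\{l\}$ for $l\notin\mathcal S$ gives
$$z_j\ge V(1-x+\mu_j/2),\qquad z_l\le V(1-x-\mu_l/2).$$
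Thus $z_j-z_l\ge10\epsilon V$, while $|\nu^i_je^i_j-z_j|\le4.675\epsilon V$ for every coordinate. Sum Eq. (14) over $j\in\mathcal S$. The terms with $l\in\mathcal S$ cancel and the others are nonnegative, so $\sum_{\mathcal S}\dot F_j\ge0$. It follows that
$$\frac d{dt}\sum_{\mathcal S}\mu_jz_j\le-V\Gamma(x)<\dot V\Gamma(x),$$
which is again impossible.

The claim gives $E\le1.175V$ at all times. All trajectories therefore converge to the MFE at a uniform exponential rate, so the MFE is the only nonempty compact invariant set. The noise is a bounded martingale difference, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Under these conditions the limit set of $\mathbf s_n$ is almost surely compact and invariant for Eq. (2) [Benaïm, 1999, Propositions 4.1–4.2 and Theorem 5.7]. Hence $\mathbf s_n$ converges.

2) Write $M=2L+1$. Take a path whose levels increase toward the middle arm, with all $m_j=1$. Give the two middle edges weight $c$ and all others weight $t\to\infty$. The forest formula gives
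$$t^{2-2L}\det Q_0\to(P+cg_a^L)(P+cg_a^L+2cg_bP),\qquad P=\sum_{l=0}^{L-1}g_a^lg_b^{L-1-l}.$$
For $\operatorname{Re}\lambda>0$, the ratio $\tau=g_a/g_b$ has modulus less than one. So $P/g_b^{L-1}=(1-\tau^L)/(1-\tau)$ has a continuous argument in $(-\pi,\pi)$. Eq. (7) gives $\Phi_L(R)\ge\pi/4+11/2>2\pi$. As in Theorem 1, $P/g_a^L$ takes a negative value $-c$, and Lemma 3 applies. ∎

### 4.2 Heterogeneous Menu Sizes

Menus of different sizes have different lags even when $\eta$ is close to one. This difference can amplify a small imbalance, much as a passive resistor-capacitor network can have voltage gain above one [Epstein, 1951].

**Theorem 5.**

1. *If $1-\eta\le2^{-M/2}/(2M^2)$, then $\eta$ stabilizes every family of menus on $M$ arms.*
2. *There is an absolute constant $C$ such that every $\eta\in(0,1)$ admits an unstable affine game with menus of size two or three and at most $C\log\frac2{1-\eta}$ arms.*

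*Proof.* 1) Let $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda\ge0$. Obtain $Q_1$ from $Q$ by replacing each $g_{Aj}$, $j\in A$, by $g_{a_{|A|}}$. Obtain $Q_2\succ0$ by using $|g_{a_{|A|}}|$ instead.

The Hermitian part of $e^{\mathrm i\pi/4}Q_1$ is at least $Q_2/\sqrt2$. All eigenvalues of $Q_2^{-1/2}Q_1Q_2^{-1/2}$ thus have modulus at least $1/\sqrt2$, and $|\det Q_1|\ge2^{-M/2}\det Q_2$.

For $a=a_{|A|}$ and $\sigma=\sigma_{Aj}$,
$$\Bigl|\frac{g_\sigma}{g_a}-1\Bigr|=\frac{(\sigma-a)|\lambda|}{a|\lambda+\sigma|}\le\frac{M(1-\eta)}\eta.$$
Comparing the forest formulas term by term gives
$$|\det Q-\det Q_1|\le\bigl(\exp(M^2(1-\eta)/\eta)-1\bigr)\det Q_2.$$
Since $\eta\ge15/16$, the exponent is at most $\frac8{15}2^{-M/2}$. The right side is then less than $2^{-M/2}\det Q_2$, so $\det Q\ne0$.

2) If $\eta<1/2$, a path on seven arms suffices by Theorem 1 and Eq. (8). Assume $\eta\ge1/2$. Take an arm $o$ at level $1$, an arm $*$ at level $-1$, and arms $1,\dots,n$ at level $0$. Use the following edges.

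- The menus $\{o,1\}$ and $\{o,2,*\}$ have weights $t$ and $t^2$.
- Each $l\ge3$ is attached to two distinct arms $x,y\in\{1,\dots,l-1\}$. The menu $\{l,x\}$ has weight $t^l$. One of $\{l,y\}$ and $\{l,y,*\}$ is included, with weight $c_lt^l$.

Set $m_*=1$ and $m_o=m_z=t^{n+1}$ for a level-zero arm $z$ chosen below. All other $m_j$ are zero.

Replace row $o$ of $Q_0$ by the sum of all rows except row $*$, and divide it by $t^{n+1}$. Divide row $l$ by $t^l$ and let $t\to0$. Up to nonvanishing factors, the limiting rows express $u_*=0$ and
$$u_o+u_z=0,\qquad u_1=\tau_2u_o,\qquad u_2=\tau_3u_o,\qquad u_l=u_y+\kappa_l(u_x-u_y).$$
Here $\kappa_l=1/(1+c_l)$ if $\{l,y\}$ was chosen and $\kappa_l=1/(1+c_lq)$ otherwise, with
$$\tau_k=\frac{g_{b_k}}{g_{a_k}}=1+\frac{k(1-\eta)\lambda}{\eta(\lambda+b_k)},\qquad q=\frac{g_{1/2-\eta/6}}{g_{1/2}}.$$
Define $u_l(\lambda)$ by this recursion with $u_o=1$. The limiting determinant is a nonvanishing function times $1+u_z(\lambda)$, and $u_z>0$ for real $\lambda>0$. By Lemma 3, it suffices to arrange $u_z=-1$ at $\lambda=1+\mathrm i$.

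At this point, $-\arg q$ is positive and bounded away from zero uniformly for $\eta\in[1/2,1]$. Fix an absolute integer $\nu$ with $2\pi/\nu\le-\arg q$. Choose $c>0$ so that $\kappa=1/(1+cq)$ has argument $\pi/\nu$. The law of sines gives $|\kappa|\ge1/2$.

From any two level-zero arms $x,y$, we can successively create the values $u_y+\kappa^l(u_x-u_y)$ for $l<2\nu$. Their convex hull contains the disc of radius $c_0|u_x-u_y|$ about $u_y$, where $c_0>0$ is absolute. Two further steps with real $\kappa_l$ produce any convex combination of three values. Thus a bounded number of new arms reaches any point of this disc.

Initially, $|u_1|\le3$ and $|u_1-u_2|\ge(1-\eta)/2$. One use of the construction reaches a point on the segment from $u_1$ to $-1$ at distance $\Omega(1-\eta)$ from $u_1$. Each further use, with $x=1$, multiplies this distance by up to $1+c_0$. We reach $-1$ after $O(\log\frac2{1-\eta})$ uses. ∎

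The exploration needed to stabilize all families on $M$ arms is therefore $1-\exp(-\Theta(M))$.

## 5 Evaluation of the Thresholds

*Threshold values.* At $R=R_L$, the supremum in Eq. (5) is attained at
$$x^2=\frac{LR-L+1}{R((L-1)R-L)}.$$
Table 1 lists the resulting values. The entries for $M=4$ are exact, and the others are rounded.

| $M$ | 4 | 5 | 6 | 10 |
|---|---|---|---|---|
| $R_{M-1}$ | 9 | 4.17 | 2.92 | 1.73 |
| $\eta_{2,M-1}$ | $1/5$ | 0.39 | 0.51 | 0.73 |

Table 1: Least exploration that stabilizes every family of two-arm menus.

*An explicit unstable game.* Take three equal groups with menus $\{0,1\}$, $\{1,2\}$ and $\{2,3\}$. Let $\eta=0.02$ and
$$r_j(f)=\tfrac12+\frac{j\ln97}\beta-\theta_j(f-\bar F_j),$$
where $\bar F=\frac13(0.02,1,1,0.98)$ and $(\theta_j)=(\frac13,\frac15,\frac1{50},\frac1{1000})$. At equilibrium, each group plays its lower arm with probability $0.02$. With $\tau=g_{0.02}/g_{0.98}$, the forest formula shows that $\beta\det Q$ tends, as $\beta\to\infty$, to a nonvanishing function times
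$$3+5\tau+50\tau^2+1000\tau^3=1000(\tau+0.15)(\tau^2-0.1\tau+0.02).$$
The quadratic factor vanishes at $\lambda\approx0.012\pm0.141\,\mathrm i$. For every sufficiently large $\beta$, and then every sufficiently large $N$, the MFE is unique and learning almost surely does not converge.

## 6 Conclusion

We have shown that the overlap of arm sets determines how much exploration bandit learners need for stability in resource competition. The threshold is exact for acyclic families of equal-sized menus, and for the worst family of two-arm menus on up to 38 arms. We have not proved that the path remains the worst case beyond 38 arms, where the chain lengths in our two bounds differ by less than 6%. The best constant for global convergence also remains open.

## A Proof of Lemma 2

### A.1 Uniqueness and Linearization

Error terms below refer to $N\to\infty$, in the sup norm or its operator norm.

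The reward $\rho^i_j$ does not depend on $s^i$. For another agent $l$, it is affine in $\sigma^l_j$ with slope
$$\mathbb E\bigl[r_j((X+2)/N)-r_j((X+1)/N)\bigr],$$
where $X$ counts the remaining agents on arm $j$. By Chebyshev's inequality and uniform continuity, this slope is $(r_j'(F_j)+o(1))/N$, uniformly in $\mathbf s$. Likewise $\rho^i_j=r_j(F_j)+o(1)$. So the map $\mathbf s\mapsto(\rho^i_j-r_j(F_j))_{i,j}$ tends uniformly to zero together with its derivative.

A rest point exists by Brouwer's theorem. At any rest point, the vector $x_j=r_j(F_j)$ satisfies $s^i_j=x_j+o(1)$, and hence $x_j=r_j(\bar F_j(x))+o(1)$. Lemma 1 and compactness give $x\to\bar x$. On the convex hull of the rest points, the derivative of $\rho$ is therefore $-K+o(1)$, where
$$(Ky)^i_j=m_j^{-1}\Bigl(\sum_Aw_AS_A\langle y\rangle_A\Bigr)_j$$
and $\langle y\rangle_A$ is the average over agents with menu $A$.

Let $U$ consist of the vectors that are the same for all agents sharing a menu, and $U_0$ of those with all $\langle y\rangle_A=0$. The projections onto these complementary subspaces have norm at most two. The operator $K$ vanishes on $U_0$ and acts on $U$ as a matrix independent of $N$.

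Put $J=-D(I+K)$, where $D=\operatorname{diag}(\sigma_{Aj})$. For $y\in U$, regard $u=-Ky$ as a vector indexed by arms. If $\operatorname{Re}\lambda\ge0$, the equation $Jy=\lambda y$ says $y^A_j=g_{Aj}(\lambda)u_j$, and substitution gives $Q(\lambda)u=0$. Conversely, each nonzero null vector of $Q(\lambda)$ yields an eigenvector in this way. The eigenvalues of $J|_U$ in this half-plane are thus exactly the zeros of $\det Q$.

Since $Q(0)\succ0$, the inverse of $I+K$ exists and is bounded uniformly in $N$. Two rest points satisfy $(I+K+o(1))(\mathbf s-\mathbf s')=0$, so they coincide for large $N$.

By uniqueness, the MFE lies in $U$. Its Jacobian $J+o(1)$ commutes with permutations of agents sharing a menu, so it preserves $U$ and $U_0$. On $U_0$ it equals $-D+o(1)$, whose eigenvalues have negative real part. On $U$ its eigenvalues converge to those of $J|_U$. This proves part 1. It also shows that in an unstable game the Jacobian has an eigenvalue with positive real part.

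### A.2 Non-convergence

We use Theorem 1 of Pemantle [1990]. Consider a stochastic approximation with smooth drift, our stepsizes, and bounded martingale difference noise $\xi_n$. Suppose the Jacobian at a rest point has an eigenvalue with positive real part. Suppose also that, near this point, $\mathbb E[\langle y,\xi_n\rangle^+\mid\mathcal F_n]$ is bounded below by a positive constant for all unit vectors $y$. Then convergence to that point has probability zero.

By continuity and compactness, it suffices to show that at the MFE, $\langle y,\xi\rangle=0$ almost surely implies $y=0$. Let $\theta_j=-r_j'$, and let $Y^i_j$ be the centered indicator that agent $i$ plays $j$. Put $z^i_j=\theta_jy^i_j$ and $Z_j=\sum_iz^i_j\sigma^i_j$. At the MFE,
$$\xi^i_j=-\frac{\theta_j}N(\sigma^i_j+Y^i_j)\sum_{l\ne i}Y^l_j,$$
so
$$-N\langle y,\xi\rangle=\sum_i\sum_j(Z_j-z^i_j\sigma^i_j)Y^i_j+\sum_{i<l}\sum_j(z^i_j+z^l_j)Y^i_jY^l_j.$$
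The terms indexed by single agents and by pairs of agents are mutually orthogonal. If the sum vanishes almost surely, each term vanishes at every action profile, since all profiles have positive probability.

Take agents $i,l$ with the same menu and distinct arms $j,j'$ in it. The mixed difference of their pair term gives
$$(z^i_j+z^i_{j'})+(z^l_j+z^l_{j'})=0.$$
For large $N$ each menu has at least three agents, so $z^i_j+z^i_{j'}=0$. For menus with three or more arms, this forces $z^i=0$. For a menu $\{j,j'\}$, the single-agent term gives $z^i_j=Z_j-Z_{j'}$.

Substituting into the definition of $Z$ yields $\mathcal L_NZ=Z/N$, where
$$(\mathcal L_NZ)_j=\frac1N\sum_{j'}\ \sum_{i\text{ with menu }\{j,j'\}}\sigma^i_j\,(Z_j-Z_{j'}).$$
These $M\times M$ Laplacians converge to a Laplacian with the same symmetric support. For each of them, including the limit, the algebraic multiplicity of zero is the number of connected components. Their nonzero eigenvalues thus stay bounded away from zero. For large $N$ this gives $Z=0$, and hence $y=0$.

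So $\mathbf s_n$ almost surely does not converge to the MFE. Finally, $\sum\gamma_n\xi_n$ converges almost surely and $\sum\gamma_n=\infty$, so any limit of $\mathbf s_n$ must be a rest point. The MFE is the only one, which proves part 2. ∎

## B The Inequality in Theorem 3

Suppose that Eqs. (12) and (13) hold with $0<\phi<\pi/2$ and $B\ge0$. Eq. (12) forces $\phi+B>\pi/2$.

If $\phi\le\arctan2$, the first bound in Eq. (13) shows that the left side of Eq. (12) is at least
$$\sin\frac{\pi-\arctan2}{18}>0.112.$$
Since $2\pi-B>\pi+\phi$ and $(\pi+\phi)\cot\phi$ is decreasing, the right side is at most
$$\frac2{\sqrt5}\exp\Bigl(-\frac{\pi+\arctan2}2\Bigr)<0.108,$$
a contradiction.

Otherwise, put $y=\pi/2-\phi<y_0=\arctan\frac12$. The second bound in Eq. (13) gives $B\le0.6\pi$ and $0<B-y\le\psi(y):=\frac{3\pi}4\sin2y-y$. The function $\psi$ increases on $[0,y_0]$ and stays below $\pi/2$. Hence Eq. (12) implies
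$$\cos\psi(y)\le\omega(y):=\exp(-1.4\pi\tan y).$$
Both sides decrease in $y$, and the inequality fails on each of three intervals.

- On $(0,0.35]$, we have $\cos\psi(y)\ge\cos(3.72y)>\exp(-4y)\ge\omega(y)$. The middle step holds because $\log\cos(3.72y)+4y$ is concave, vanishes at $0$, and is positive at $0.35$.
- On $[0.35,0.42]$, we use $\cos\psi(0.42)>0.23>0.21>\omega(0.35)$.
- On $[0.42,y_0]$, we use $\cos\psi(y_0)>0.148>0.141>\omega(0.42)$.

This completes the proof of Theorem 3. ∎
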